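# Exact asymptotics for approximate simulation of symmetric and nonlattice channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest codebook size $M_\epsilon^*(W^{\otimes n})$ needed to simulate $n$ uses of a discrete memoryless channel within a fixed total variation error $\epsilon$. For Gallager-symmetric channels with positive dispersion, Lungu, Wagner and Kontoyiannis determined $\log M_\epsilon^*$ to within $O(\log\log n)$. We determine it to within $o(1)$ for all of these channels, and for asymmetric channels that satisfy nonlattice conditions. For almost every channel the constant term has a closed form. For lattice symmetric channels it is replaced by an explicit bounded term that may oscillate. A new one-shot bound also shows that, for every channel with positive dispersion, $\log M_\epsilon^*$ and the smooth channel max-information differ by $o(1)$.

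## 1 Introduction

In approximate *channel simulation*, Alice holds an input $x$ and shares unlimited randomness with Bob. She sends him one of $M$ messages. Whatever $x$ is, he must then produce a sample whose law is within total variation distance $\epsilon$ of $W(\cdot\mid x)$. The least such $M$ is denoted by $M_\epsilon^*(W)$.

The problem goes back to Bennett et al. [4]. Cao et al. [5] compared it with the smooth channel max-information $I^\epsilon_{\max}$, which gives the cost under non-signalling assistance. They proved that
$$I_{\max}^\epsilon(W)\le\log M_\epsilon^*(W)\le I_{\max}^{\epsilon-\delta}(W)+\log\log\frac1\delta .$$
Write $z=\Phi^{-1}(1-\epsilon)$, let $C$ be the capacity, and let $V$ be the $(1-\epsilon)$-dispersion. For channels with positive dispersion, [5, Corollary 8] gives
$$\log M_\epsilon^*(W^{\otimes n})=\gamma_n+O(\log n),\qquad \gamma_n:=nC+z\sqrt{nV}.\tag{1}$$
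Oufkir, Fawzi and Berta [11] showed that, at equal codebook size, common randomness attains a fraction $1-1/e$ of the non-signalling success probability, and that this fraction is optimal in the one-shot setting.

The closest earlier work is that of Lungu, Wagner and Kontoyiannis [9]. For Gallager-symmetric channels with $V>0$, they showed that the remainder in (1) is $O(\log\log n)$ if $W$ is nonsingular and $-\frac12\log n+O(\log\log n)$ if $W$ is singular. The logarithmic term in channel coding is studied in [1, 3, 13, 17]. For the constant term in coding, Moulin [10] obtained upper and lower bounds that are typically a few nats apart.

In this work we determine $M_\epsilon^*(W^{\otimes n})$ up to a factor $1+o(1)$ for the four classes of channels in Table 1. The first two classes contain every channel treated in [9]. The other two require no symmetry, but they require the nonlattice conditions (R) and (C) of Definition 2.1, as indicated. The third class contains Lebesgue-almost every channel.

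| Channels | $\log M_\epsilon^*(W^{\otimes n})-\gamma_n$, up to $o(1)$ | Result |
|---|---|---|
| Symmetric, nonsingular | $\beta+\log F_n$ | Theorem 6.2 |
| Symmetric, singular, $V>0$ | $-\frac12\log(2\pi nV)-\frac{z^2}2+\beta+\log F_n'$ | Theorem 6.3 |
| Satisfying (R) and (C) | $K_\epsilon(W)-1$ | Theorem 4.3, Corollary 4.4 |
| Singular, satisfying (R) | $-\frac12\log(2\pi nV)-\frac{z^2}2+\beta+\frac12\lVert m\rVert^2$ | Theorem 5.1 |

*Table 1. Here $\beta$ is a skewness term, $F_n$ and $F_n'$ are explicit sequences bounded away from $0$ and $\infty$, and $m$ is an explicit vector. The constant $K_\epsilon(W)$ is the value of a Gaussian variational problem, which we solve for almost every channel.*

Theorem 3.2 needs only positive dispersion. It states that $\log M_\epsilon^*=I_{\max}^\epsilon+o(1)$, so non-signalling assistance saves a vanishing number of nats over the whole block.

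Several ingredients come from earlier work. Our constructions refine the mass-shaving and mass-erasure procedures of [9] by letting the threshold depend on the output type. Edgeworth expansions were used in this area by Strassen [16], and Moulin [10] combined them with $n^{-1/2}$ perturbations of the input law. Non-product optimisers of the coding meta-converse were found by Polyanskiy [12]. Lemma 3.3 adapts the mixture of product laws of Tomamichel and Tan [17].

## 2 Notations, definitions and problem setup

### 2.1 Notations and definitions

The alphabets $\mathcal X,\mathcal Y$ are finite, $W$ has no zero column, logarithms are natural, and $\epsilon\in(0,1)$ is fixed. The standard normal density and distribution function are $\phi$ and $\Phi$. The letters $A$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line.

A channel is *symmetric* if its columns split into blocks such that, in each block, the rows are permutations of one another and so are the columns. It is *singular* if all nonzero entries of column $y$ have a common value $w(y)$.

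Let $Q$ be the capacity-achieving output law, which has full support, and let $i(x,y)=\log(W(y|x)/Q(y))$. Denote the mean, variance and third central moment of $i(x,Y)$ under $W_x=W(\cdot|x)$ by $D_x$, $V_x$ and $\mu_x$. Then $D_x\le C$, and we set $\mathcal X^*=\{x:D_x=C\}$.

Let $\mathcal H=\{u\in L^2(Q):\mathbb E_Qu=0\}$, of dimension $k=|\mathcal Y|-1$, and let $N_0$ be the standard Gaussian law on $\mathcal H$. This space contains the vectors
$$\mathsf e_y=\mathbb I_{\{y\}}/Q(y)-1,\qquad \ell_x=W_x/Q-1,$$
which satisfy $\langle\mathsf e_y,u\rangle=u(y)$ and $\langle\ell_x,u\rangle=\mathbb E_{W_x}u$. For $h\in\mathbb R^{\mathcal X}$ we write $\ell_h=\sum_xh(x)\ell_x$, and similarly $D_h$, $V_h$ and $\mu_h$.

The capacity-achieving input laws form the polytope $\Pi=\{P:\ell_P=0,\ D_P=C\}$. Let $\Pi_\epsilon$ be the set of maximisers of $zV_P$ on $\Pi$, and let $V=\max_{P\in\Pi_\epsilon}V_P$. Thus $z\sqrt{V_P}=z\sqrt V$ on $\Pi_\epsilon$. We say that $W$ has *positive dispersion* if $V_P>0$ for all $P\in\Pi_\epsilon$.

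**Definition 2.1.** In the following conditions, only pairs with $P(x)W(y|x)>0$ are used.

- **(R)** For every $P\in\Pi_\epsilon$, the row differences $i(x,y)-i(x,y')$ generate a dense subgroup of $\mathbb R$.
- **(C)** For every $P\in\Pi_\epsilon$, the column differences $i(x,y)-i(x',y)$ generate a dense subgroup of $\mathbb R$.

Condition (R) implies positive dispersion, and (C) implies nonsingularity.

Fix $P^\circ\in\Pi_\epsilon$ of maximal support $\mathcal X_0$. Let $\mathcal C$ be the cone of those $h$ with $\sum_xh(x)=0$ that vanish outside $\mathcal X^*$ and are nonnegative outside $\mathcal X_0$. Put $\Theta=\Pi_\epsilon\times\mathcal C$, and let $\Theta_R$ be the compact subset on which $|h|\le R$. A point $\theta=(P,h)$ represents inputs of type about $P+h/\sqrt n$. Define
$$g_P(y)=\mathbb E_{P\cdot W}[i(X,Y)\mid Y=y]-C,\qquad B_P=\sum_xP(x)\,\ell_x\otimes\ell_x,\qquad \beta_P=\frac{\mu_P}{6V_P}(z^2-1),$$
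$$a(\theta)=\beta_P+\frac{zV_h}{2\sqrt{V_P}},\qquad N_\theta=\mathcal N\Big(\ell_h+\frac{zg_P}{\sqrt{V_P}},\ \mathrm{Id}-B_P-\frac{g_P\otimes g_P}{V_P}\Big).$$
We also write $\sigma_n=\phi(z)/\sqrt{nV_P}$, where $P$ is clear from the context. For $n$ channel uses, set
$$S=\sum_{j=1}^ni(X_j,Y_j)-\gamma_n,\qquad T=\frac1{\sqrt n}\sum_{j=1}^n\mathsf e_{Y_j}.$$
The vector $T$ is the centred and rescaled output type. We will see that $N_\theta$ is its limiting law given that $S$ is near zero.

### 2.2 Problem setup

A size-$M$ simulation code consists of common randomness $U$, an encoder mapping $(x,U)$ to $[M]$, and a decoder mapping the message and $U$ to $\mathcal Y$. Its induced channel $\tilde W$ must satisfy $\max_x\|\tilde W_x-W_x\|_{\rm TV}\le\epsilon$. The quantity $I_{\max}^\epsilon(W)$ is the minimum of $\log\sum_y\max_x\tilde W(y|x)$ over all channels $\tilde W$ satisfying this constraint.

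For a nonnegative measure $\zeta$ on $\mathcal Y$, with total mass $|\zeta|$, define
$$\mathrm{err}(x,\zeta)=\sum_y\big(W(y|x)-\zeta(y)\big)_+,\qquad \Lambda^\epsilon(W)=\min\big\{|\zeta|:\mathrm{err}(x,\zeta)\le\epsilon\text{ for all }x\big\}.$$
We abbreviate $\Lambda^\epsilon(W^{\otimes n})$ to $\Lambda_n$.

For any admissible $\tilde W$, the measure $\zeta(y)=\max_x\tilde W(y|x)$ is feasible. If $\tilde W$ comes from a code, then $\zeta(y)$ is at most the probability that $y$ is among the decoder's $M$ possible outputs given $U$. Hence
$$\log\Lambda^\epsilon(W)\le I_{\max}^\epsilon(W)\le\log M_\epsilon^*(W).\tag2$$

## 3 General bounds: Tightness of the max-information

The $\log\log n$ term in [9] comes from running rejection sampling until its failure probability is $n^{-1/2}$. We instead select optimally from the codebook. We also add codewords designed for larger tolerances, which are cheap at large blocklengths. The selection criterion used below is classical [2], and it has also been used in speculative decoding [8]. The new step is the mixture over tolerances.

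**Lemma 3.1.** For every channel,
$$M_\epsilon^*(W)\le\left\lceil\Lambda^\epsilon(W)+\int_0^{1-\epsilon}\frac{\Lambda^{\epsilon+t}(W)}{(1-t)^2}\,dt\right\rceil\le\left\lceil\frac{\Lambda^\epsilon(W)}\epsilon\right\rceil .$$

*Proof.* Let $\zeta_t$ attain $\Lambda^{\epsilon+t}(W)$. Since this is a parametric linear program, $\zeta_t$ can be chosen piecewise affine in $t$. Put
$$\zeta=\zeta_0+\int_0^{1-\epsilon}\frac{\zeta_t}{(1-t)^2}\,dt,$$
and draw a codebook of $M=\lceil|\zeta|\rceil$ independent samples from $\zeta/|\zeta|$.

Fix $x$ and $\mathcal A\subset\mathcal Y$, and suppose that $s=W_x(\mathcal A)-\epsilon$ is positive. Feasibility gives $\zeta_t(\mathcal A)\ge(s-t)_+$, so
$$\zeta(\mathcal A)\ge s+\int_0^s\frac{s-t}{(1-t)^2}\,dt=-\log(1-s).$$
Therefore, for every $\mathcal A$,
$$\mathbb P(\text{the codebook meets }\mathcal A)\ge1-e^{-\zeta(\mathcal A)}\ge W_x(\mathcal A)-\epsilon.\tag3$$

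Now form a network. Join a source to each possible codebook, with capacity equal to its probability. Join each codebook to its entries with infinite capacity, and join each $y$ to a sink with capacity $W(y|x)$. The minimum cut is
$$\min_{\mathcal A}\{\mathbb P(\text{the codebook meets }\mathcal A)+1-W_x(\mathcal A)\},$$
which is at least $1-\epsilon$ by (3).

A maximum flow defines a randomised rule for selecting an entry of the codebook, where unused probability is assigned to the first entry. The selected entry has a law $\tilde W_x$ with $\sum_y\min\{\tilde W_x(y),W_x(y)\}\ge1-\epsilon$. Alice sends its index, and her randomisation is included in $U$. This proves the first inequality. The second follows from $\Lambda^{\epsilon+t}\le\Lambda^\epsilon$. ∎

**Theorem 3.2.** If $W$ has positive dispersion, then
$$\log M_\epsilon^*(W^{\otimes n})=I_{\max}^\epsilon(W^{\otimes n})+o(1)=\log\Lambda_n+o(1).$$

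*Proof.* For small $t>0$ the dispersion is also positive at $\epsilon+t$, and the coefficient of $\sqrt n$ in (1) is strictly smaller there. By (2) and Lemma 3.1, expansion (1) holds for $\log\Lambda$ at both tolerances. Hence $\Lambda^{\epsilon+t}(W^{\otimes n})/\Lambda_n\to0$ for small $t>0$, and by monotonicity for all $t>0$. This ratio is at most one, and $\Lambda_n\to\infty$. Dominated convergence in Lemma 3.1, together with (2), gives the result. ∎

It remains to evaluate $\Lambda_n$. Call an input $x^n$ of type $\hat P$ *$R$-central* if
$$n(C-D_{\hat P})\le R\quad\text{and}\quad\sqrt n\,\mathrm{dist}(\hat P,\Pi_\epsilon)\le R.$$
The next lemma shows that all other inputs can be served at negligible cost.

**Lemma 3.3.** Let $W$ have positive dispersion, and let $\eta>0$. There exist $R$ and, for large $n$, measures $\zeta_n'$ with $|\zeta'_n|\le\eta e^{\gamma_n}$, such that $\mathrm{err}(x^n,\zeta_n')\le\epsilon$ whenever $x^n$ is not $R$-central. If $W$ is singular, we can require $|\zeta_n'|\le\eta e^{\gamma_n}/\sqrt n$.

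*Proof.* For $u$ in a small ball of $\mathcal H$, let $Q_u=(1+u)Q$ and $S_u=\log\big(W^{\otimes n}(Y^n|x^n)/Q_u^n(Y^n)\big)$. Define $\zeta_{u,s}=e^sQ_u^n$, which has mass $e^s$. In the singular case use instead
$$\zeta_{u,s}=w^n\,\mathbb I\{w^n\le e^sQ_u^n\},\qquad w^n(y^n)=\textstyle\prod_jw(y_j).$$
This has mass at most $Ae^s/\sqrt n$ by Lemma A.1, because $\mathrm{Var}_{Q_u}\log(w/Q_u)$ is close to $V>0$. In both cases $\mathrm{err}(x^n,\zeta_{u,s})\le\mathbb P(S_u>s)$.

Fix $x^n$, and put $b=n(C-D_{\hat P})$ and $j=\lfloor\sqrt n\|\ell_{\hat P}\|\rfloor$. Hoffman's bound [7] states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its constraints. It gives $P'\in\Pi$ with $|\hat P-P'|\le A(\|\ell_{\hat P}\|+b/n)$.

Write $\mathrm{Var}\,S_u=nv_u$. Then $|v_u-V_{P'}|\le A(|\hat P-P'|+\|u\|)$ and $zV_{P'}\le zV$. Therefore
$$z\sqrt{nv_u}-z\sqrt{nV}=\frac{\sqrt n\,z(v_u-V)}{\sqrt{v_u}+\sqrt V}\le A\Big(1+j+\frac b{\sqrt n}+\sqrt n\|u\|\Big).\tag4$$

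Let $\mathcal B$ consist of an orthonormal basis of $\mathcal H$ and its negatives. Choose $\nu\in\mathcal B$ with $\langle\ell_{\hat P},\nu\rangle\ge\|\ell_{\hat P}\|/\sqrt k$, and take $u=\lambda j\nu/\sqrt n$. For a sufficiently small fixed $\lambda>0$, this $u$ lies in the ball. The inequality $\log(1+u)\ge u-u^2$ then gives
$$\mathbb ES_u\le nC-b-\lambda j^2/\sqrt k+A\lambda^2j^2\le nC-b-2c_0j^2,\qquad c_0=\lambda/(4\sqrt k).$$
By (4) and Lemma A.1, $\mathbb P(S_u>\gamma_n-c_0j^2)\le\epsilon$ whenever $j\ge J$, provided that $J$ and $n$ are large. Define
$$\zeta_n'=\zeta_{0,\gamma_n-J}+\sum_{J\le j\le\sqrt n\max_x\|\ell_x\|}\ \sum_{\nu\in\mathcal B}\zeta_{\lambda j\nu/\sqrt n,\ \gamma_n-c_0j^2}.$$
Its mass satisfies the required bound if $J$ is a large enough constant.

Suppose that $\mathrm{err}(x^n,\zeta'_n)>\epsilon$. Then $j<J$, and Lemma A.1 with $u=0$ gives
$$b+z\sqrt{nV}-z\sqrt{nV_{\hat P}}\le J+A.$$
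Combined with (4) at $u=0$, this shows that $b=O(1)$. It also shows that $z(V-V_{\hat P})\le O(n^{-1/2})$. Hoffman's bound for $\Pi_\epsilon=\{P\in\Pi:zV_P\ge zV\}$ now shows that $x^n$ is $R$-central, with $R$ independent of $n$. ∎

**Lemma 3.4.** Assume (R). Every sequence of $R$-central inputs, with $n\to\infty$, has a subsequence along which the following hold for some $\theta\in\Theta_R$ and $b\ge0$. For each fixed $u$,
$$\mathbb P(S>u)=\epsilon+\sigma_n\big(a(\theta)-b-u+o(1)\big).\tag5$$
For each bounded interval $J$,
$$\sigma_n^{-1}\,\mathbb P\big((S,T)\in\cdot\big)\to\mathrm{Leb}\times N_\theta\quad\text{weakly on }J\times\mathcal H.\tag6$$

*Proof.* Write the type as $P_n+h_n/\sqrt n$, with $P_n\in\Pi_\epsilon$ and $|h_n|\le R$. Pass to a subsequence on which $P_n\to P$, $h_n\to h$ and $n(C-D_{\hat P})\to b$. Letters outside $\mathcal X^*$ occur $O(1)$ times, so $h\in\mathcal C$.

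We apply Lemma A.2 to the pairs $(i(x_j,Y_j),\mathsf e_{Y_j})$. Its hypothesis (19) follows from (R). The information density has mean $nC-b+o(1)$ and variance $nV_{P_n}+\sqrt nV_{h_n}$. The quantity $q_n$ of that lemma is therefore $\gamma_n+a(\theta)-b+o(1)$, which gives (5).

Moreover $\mathbb ET\to\ell_h$, $\mathrm{Cov}(T)\to\mathrm{Id}-B_P$ and $\mathrm{Cov}(T,S/\sqrt n)\to g_P$. Gaussian conditioning gives $N_\theta$, and (6) follows. ∎

## 4 Nonsingular channels

We cap the output probabilities at $\zeta=e^{\gamma_n+f(T)}Q^n$. For fixed $f$, the mass of this cap is about $e^{\gamma_n}\int e^f\,dN_0$, while the error depends linearly on $f$ at order $n^{-1/2}$. Optimising over $f$ thus produces a relative entropy. Define
$$K_\epsilon(W)=\sup_\pi\Big\{\int a\,d\pi-D(N_\pi\|N_0)\Big\},\qquad N_\pi=\int N_\theta\,\pi(d\theta),\tag7$$
where $\pi$ ranges over probability measures on $\Theta$ with $\int|h|^2d\pi<\infty$.

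Under (R) and (C) we have $K_\epsilon(W)>-\infty$. To see this, fix $P$ and take $h=\sum_x\sqrt{P(x)}Z_x(\mathbb I_{\{x\}}-P)$, with independent standard normal $Z_x$. Then $N_\pi$ is Gaussian with covariance $\mathrm{Id}-g_P\otimes g_P/V_P$. This is nondegenerate, since $V_P-\|g_P\|^2=\mathbb E\,\mathrm{Var}(i(X,Y)|Y)>0$ by (C).

The error of the cap is $\mathbb E(1-e^{f(T)-S})_+$. For $f\ge-L$ we will use the identities
$$\mathbb E(1-e^{f(T)-S})_+=\mathbb P(S>-L)-\mathbb E\big[\min\{1,e^{f(T)-S}\};\,S>-L\big],\tag8$$
$$\int_{-L}^\infty\min\{1,e^{f-u}\}\,du=f+L+1.\tag9$$
We also use the Donsker–Varadhan formula $D(N\|N_0)=\sup_f\{\int f\,dN-\log\int e^fdN_0\}$. The supremum may be taken over bounded continuous functions or over bounded measurable functions.

**Lemma 4.1.** Under (R) and (C), $\limsup_n(\log\Lambda_n-\gamma_n)$ is less than $\infty$ and at most $K_\epsilon(W)-1$.

*Proof.* Fix $\eta>0$, and take $R$ and $\zeta'_n$ from Lemma 3.3. Let $f$ be bounded and continuous, with
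$$\max_{\theta\in\Theta_R}\Big\{a(\theta)-\int f\,dN_\theta\Big\}=1-\eta.\tag{10}$$
Along a subsequence as in Lemma 3.4, equations (5), (6), (8) and (9) show that the error of the cap is
$$\epsilon+\sigma_n\Big(a(\theta)-b-\int f\,dN_\theta-1+o(1)\Big).$$
Here the contribution of large $S$ is controlled by the bound $\mathbb P(u\le S\le u+1)\le A\sigma_n$ of Lemma A.1. By (10), this error is eventually below $\epsilon$.

Since the sequence of inputs was arbitrary, the cap serves all $R$-central inputs for large $n$. Adding $\zeta_n'$ makes it feasible. The central limit theorem under $Q^n$ gives
$$\limsup_n e^{-\gamma_n}\Lambda_n\le\int e^f\,dN_0+\eta.$$
Taking $f$ constant proves the first claim.

For the second claim, consider the function $\int a\,d\pi-\int f\,dN_\pi+\log\int e^fdN_0$. It is affine and continuous in $\pi$ on the compact set of laws on $\Theta_R$, and it is convex and continuous in $f\in C_b(\mathcal H)$. By the minimax theorem [14] and the Donsker–Varadhan formula, some $f$ makes it at most $K_\epsilon(W)+\eta$ for all such $\pi$. Adding a constant to $f$ does not change the function, so we may assume (10). Then $\log\int e^fdN_0\le K_\epsilon(W)-1+2\eta$. Let $\eta\downarrow0$. ∎

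The converse must also allow caps that vary irregularly between neighbouring output types. We handle them by randomising a small fraction of the input letters, which makes a joint local limit theorem available.

**Lemma 4.2.** Under (R) and (C), $\liminf_n(\log\Lambda_n-\gamma_n)\ge K_\epsilon(W)-1$.

*Proof.* Suppose that $\Lambda_n\le e^{\gamma_n+\alpha}$ along a subsequence, for some real $\alpha$. We work along this subsequence and show that $\alpha\ge K_\epsilon(W)-1$.

*Step 1: Reduction to functions on $\mathcal H$.* By convexity, an optimal $\zeta$ can be chosen invariant under coordinate permutations. Fix $L>0$, and write
$$\max\{\zeta,e^{\gamma_n-L}Q^n\}=e^{\gamma_n+f_n(T)}Q^n.$$
This measure is feasible. Also $f_n\ge-L$ and $\mathbb E_{Q^n}e^{f_n(T)}\le e^\alpha+e^{-L}$.

The values of $T$ lie in a translate of $n^{-1/2}\mathbb L$, where $\mathbb L$ is the rank-$k$ lattice generated by the vectors $\mathsf e_y-\mathsf e_{y'}$. Tile $\mathcal H$ by fundamental cells $\mathcal D_t$, one for each point $t$ of this translate. Set $\tilde f_n=f_n(t)$ on $\mathcal D_t$ when $\|t\|\le\log n$, and $\tilde f_n=-L$ elsewhere. Stirling's formula gives $Q^n(T=t)=(1+o(1))N_0(\mathcal D_t)$ uniformly for $\|t\|\le\log n$. Hence
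$$\limsup_n\int e^{\tilde f_n}dN_0\le e^\alpha+2e^{-L}.\tag{11}$$
For $\theta=(P,h)\in\Theta$ and $\delta\in(0,1)$, let $N_\theta^\delta=N_\theta*\mathcal N(0,\delta B_P)$. Steps 2 and 3 prove that
$$\liminf_n\int\tilde f_n\,dN_\theta^\delta\ge a(\theta)-1.\tag{12}$$

*Step 2: A partly random input.* Adding a large multiple of $P^\circ-P$ to $h$ changes neither $a(\theta)$ nor $N_\theta$. We may therefore assume that $h\ge0$ outside the support of $P$.

Draw the first $n'=\lfloor\delta n\rfloor$ letters independently from $P$. Fix the remaining letters in $\mathcal X^*$ so that $x$ occurs $(n-n')P(x)+\sqrt nh(x)+O(1)$ times among them. The information density has mean $nC$ and variance $nV_P+\sqrt nV_h+O(1)$, so Lemma A.2 gives (5) with $b=0$. Feasibility and (8) now imply
$$\sigma_n^{-1}\mathbb E\big[\min\{1,e^{f_n(T)-S}\};\,S>-L\big]\ge a(\theta)+L-o(1).\tag{13}$$

Under $P\cdot W$, the differences of values of $(\mathsf e_Y,i(X,Y))$ generate a dense subgroup of $\mathbb L\times\mathbb R$. Indeed, this subgroup projects onto $\mathbb L$, and by (C) it contains a dense subset of $\{0\}\times\mathbb R$.

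Condition on the last $n-n'$ outputs, and apply Stone's theorem (20) to the first $n'$ coordinates. After rescaling, the Gaussian density in (20) converges uniformly to a bounded, uniformly continuous function. We may therefore average it over the last $n-n'$ outputs using the central limit theorem. The result is the density of the joint Gaussian limit of $(T,S/\sqrt n)$.

In this limit, $T$ has mean $\ell_h$, covariance $\mathrm{Id}-(1-\delta)B_P$, and covariance $g_P$ with $S/\sqrt n$. Its conditional law is thus $N^\delta_\theta$. For each bounded interval $J$, uniformly in $t$, we obtain
$$\mathbb P(T=t,\ S\in J)=\sigma_n|J|\,N_\theta^\delta(\mathcal D_t)+o(n^{-(k+1)/2}).$$

Fix $R$. The function $u\mapsto\min\{1,e^{f-u}\}$ is 1-Lipschitz for every $f$, and there are $O(n^{k/2})$ points with $\|t\|\le R$. Riemann sums and (9) show that the event $\{\|T\|\le R,\ S\le R\}$ contributes at most
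$$\int\tilde f_n\,dN_\theta^\delta+L+1+o(1)\tag{14}$$
to the left side of (13).

*Step 3: The tails.* We use three bounds, valid for all $u$, all $r\ge0$ and all possible values $t$ of $T$:
$$\mathbb P(T=t,\ u\le S\le u+1)\le An^{-(k+1)/2},$$
$$\mathbb P(\|T\|>r,\ u\le S\le u+1)\le An^{-1/2}e^{-cr^2},$$
$$Q^n(T=t)\ge cn^{-k/2}e^{-\|t\|^2}.$$
The first follows from (20) by the conditioning in Step 2. For the second, split the coordinates into two blocks, each carrying variance of order $n$ for $S$. If $\|T\|>r$, the centred contribution of one block to $T$ has norm at least $(r-A)/2$. Apply Hoeffding's inequality to that block and Lemma A.1 to the other. The third follows from Stirling's formula and $nD(\hat Q\|Q)\le n\chi^2(\hat Q\|Q)=\|t\|^2$, where $\hat Q$ is the output type.

Let $j\ge1$. By the third bound and Markov's inequality, at most $An^{k/2}e^{-j/4}$ points satisfy both $\|t\|^2\le j/4$ and $f_n(t)>j/2$. Apply the first bound to these points and the second to $\|t\|^2>j/4$. At all remaining points, $e^{f_n(t)-S}\le e^{-j/2}$ when $S\ge j$. Hence
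$$\mathbb E\big[\min\{1,e^{f_n(T)-S}\};\,j\le S\le j+1\big]\le A\sigma_ne^{-cj}.$$
The part of (13) omitted from (14) is therefore at most $Ae^{-cR}+A(R+L+1)e^{-cR^2}$, where $A$ and $c$ do not depend on $R$. Letting $n\to\infty$ and then $R\to\infty$ proves (12).

*Step 4: Averaging.* Let $(P,h)\sim\pi$, where $\pi$ is admissible in (7) and $D(N_\pi\|N_0)<\infty$. Take independent standard normal variables $Z_x$, and let $\pi'$ be the law of
$$\Big(P,\ h+\sum_{x\in\mathcal X_0}\sqrt{\delta(1-P(x))}\,Z_x(\mathbb I_{\{x\}}-P)\Big)\in\Theta.$$
Then $\int a\,d\pi'=\int a\,d\pi$. Also $\int N_\theta^\delta\,d\pi'=N_\pi*\mathcal N(0,\delta B)$, where $B=\sum_{x\in\mathcal X_0}\ell_x\otimes\ell_x$. This law is a mixture of translates of $N_\pi$ with mean shift zero. By convexity, its relative entropy with respect to $N_0$ is at most $D(N_\pi\|N_0)+\frac\delta2\mathrm{tr}B$.

Integrate (12) against $\pi'$. Fatou's lemma applies because $\tilde f_n\ge-L$. The Donsker–Varadhan inequality and (11) then give
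$$\int a\,d\pi-1\le D(N_\pi\|N_0)+\tfrac\delta2\mathrm{tr}B+\log(e^\alpha+2e^{-L}).$$
Let $\delta\downarrow0$ and $L\to\infty$, and take the supremum over $\pi$. ∎

**Theorem 4.3.** If $W$ satisfies (R) and (C), then $K_\epsilon(W)$ is finite and
$$\log M_\epsilon^*(W^{\otimes n})=nC+z\sqrt{nV}+K_\epsilon(W)-1+o(1).$$

*Proof.* Combine Theorem 3.2 with Lemmas 4.1 and 4.2. ∎

Call $W$ *regular* if the rows $W_x$, $x\in\mathcal X^*$, are linearly independent, and the resulting unique $P\in\Pi$ has support $\mathcal X^*$. By Lemma A.3, almost every channel is regular and satisfies (R) and (C).

For such a channel, let $\mathcal L=\mathrm{span}\{\ell_x:x\in\mathcal X^*\}$. Write $g_P/\sqrt V=g'+g''$, with $g'\in\mathcal L$ and $g''\perp\mathcal L$, and put $\rho=\|g''\|^2<1$. Up to scaling, the only linear relation among these $\ell_x$ is $\ell_P=0$. Hence there is a unique $v\in\mathcal L$ with
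$$\langle v,\ell_x\rangle=\frac{V_x-V}{2\sqrt V},\qquad x\in\mathcal X^*.$$

**Corollary 4.4.** If $W$ is regular and satisfies (R) and (C), then
$$K_\epsilon(W)=\beta_P+\frac{z^2}2\Big(\|v\|^2-2\langle v,g'\rangle-\rho\Big)+\frac12\Big(\log(1-\rho)+\rho-\frac{\rho\|g'\|^2}{1-\rho}\Big).$$

*Proof.* Here $\ell_h$ ranges over $\mathcal L$, and $a(\theta)=\beta_P+z\langle v,\ell_h\rangle$. Let $(T',T'')\in\mathcal L\times\mathcal L^\perp$ have law $N_\pi$, and put $\bar\ell=\int\ell_h\,d\pi$.

For every $\pi$, we have $T''\sim\mathcal N(zg'',\mathrm{Id}-g''\otimes g'')$. The relative entropy of this law with respect to the standard Gaussian is $\frac12(z^2\rho-\rho-\log(1-\rho))$. Since $T''$ is independent of $h$, Gaussian regression gives
$$\mathbb E[T'|T'']=\bar\ell+zg'-\frac{\langle g'',T''-zg''\rangle}{1-\rho}\,g'.$$
The relative entropy of a law with respect to a standard Gaussian is at least half the squared norm of its mean. The conditional term in the chain rule is therefore at least
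$$\frac12\|\bar\ell+zg'\|^2+\frac{\rho\|g'\|^2}{2(1-\rho)}.$$
Equality holds when $\ell_h$ is Gaussian with covariance $B_P+g'\otimes g'/(1-\rho)$, because $T'$ given $T''$ is then Gaussian with identity covariance. Finally, $z\langle v,\bar\ell\rangle-\frac12\|\bar\ell+zg'\|^2$ is maximised at $\bar\ell=z(v-g')$. ∎

The terms of this formula that remain when $\rho=0$ also occur in Moulin's coding converse [10, Eq. (3.1)]. The terms involving $\rho$ do not occur there.

## 5 Singular channels

For a singular channel, the information density is a function of the output alone. As in [9], we retain the outputs of low information density and erase the others. Without symmetry, the best threshold is an affine function of the output type.

Put $g=\log(w/Q)-C$. For every $P\in\Pi$ we have $g_P=g$, $V_P=\|g\|^2=V$ and $\mu_P=\mathbb E_Qg^3$. Thus $\Pi_\epsilon=\Pi$, and $\beta=\beta_P$ does not depend on $P$.

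Let $\mathcal K$ be the convex cone generated by $\{\ell_x:x\in\mathcal X^*\}$. Since $\ell_{P^\circ}=0$, it equals $\{\ell_h:h\in\mathcal C\}$. Let $m$ be the point of $\mathcal K$ nearest to
$$\psi=\frac z{2\sqrt V}(g^2-V).$$

**Theorem 5.1.** If $W$ is singular and satisfies (R), then
$$\log M_\epsilon^*(W^{\otimes n})=nC+z\sqrt{nV}-\frac12\log(2\pi nV)-\frac{z^2}2+\beta+\frac12\|m\|^2+o(1).$$

*Proof.* By Theorem 3.2, it suffices to show that $\Lambda_n\sim\sigma_ne^{\gamma_n+\beta+\|m\|^2/2}$.

For $x\in\mathcal X^*$, we have $\langle\ell_x,g\rangle=0$ and $\langle\ell_x,g^2-V\rangle=V_x-V$. Hence $m\perp g$ and $a(\theta)=\beta+\langle\psi,\ell_h\rangle$. Projection onto a cone gives
$$\langle\psi,m\rangle=\|m\|^2,\qquad\langle\psi,\ell_h\rangle\le\langle m,\ell_h\rangle\quad(h\in\mathcal C).$$

For the upper bound, fix $\eta>0$ and take $R$ and $\zeta_n'$ from Lemma 3.3. Let $f(t)$ equal $\beta+2\eta$ plus the truncation of $\langle m,t\rangle$ to $[-L,L]$. For large $L$, we have $\int f\,dN_\theta\ge a(\theta)+\eta$ on $\Theta_R$.

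Regard $S=\log(w^n/Q^n)-\gamma_n$ as a function of the output, and put $\zeta=w^n\,\mathbb I\{S\le f(T)\}$. Along a subsequence as in Lemma 3.4,
$$\mathrm{err}(x^n,\zeta)=\mathbb P(S>f(T))=\epsilon+\sigma_n\Big(a(\theta)-b-\int f\,dN_\theta+o(1)\Big).$$
Thus $\zeta+\zeta_n'$ is feasible for large $n$. Lemmas A.1 and A.2, applied under $Q^n$, give
$$|\zeta|=e^{\gamma_n}\mathbb E_{Q^n}[e^S;\,S\le f(T)]=\sigma_ne^{\gamma_n}\Big(\int e^f\,dN_*+o(1)\Big),$$
where $N_*=\mathcal N(zg/\sqrt V,\mathrm{Id}-g\otimes g/V)$. Under $N_*$, the variable $\langle m,t\rangle$ has law $\mathcal N(0,\|m\|^2)$. Letting $L\to\infty$ and then $\eta\downarrow0$ proves the upper bound.

For the lower bound, choose $h\in\mathcal C$ with $\ell_h=m$. Draw the input letters independently from $P^\circ+h/\sqrt n$. The outputs are then independent with law $Q_n=(1+m/\sqrt n)Q$.

Given a feasible $\zeta$, put $\tau=\min\{1,\zeta/w^n\}$ and $\Sigma=\sum_j\log(w/Q_n)(Y_j)$. Then $\mathbb E\tau\ge1-\epsilon$ and $|\zeta|\ge\mathbb E[e^\Sigma\tau]$. Taylor expansion, using $m\perp g$, gives
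$$\mathbb E\Sigma=nC-\tfrac12\|m\|^2+o(1),\qquad\mathrm{Var}\,\Sigma=nV+\sqrt n\langle m,g^2-V\rangle+O(1).$$
Lemma A.2 therefore applies with $q_n=\gamma_n+\beta+\frac12\|m\|^2+o(1)$. For each $\eta>0$, we eventually have $\mathbb P(\Sigma\le q_n-\eta)\le\mathbb E\tau$. The Neyman–Pearson argument now gives
$$|\zeta|\ge\mathbb E[e^\Sigma;\,\Sigma\le q_n-\eta]\ge(1-o(1))\,\sigma_ne^{q_n-\eta}.$$
Let $\eta\downarrow0$. ∎

## 6 Symmetric channels

For symmetric channels no arithmetic assumption is needed. The worst-case constraint reduces to a single average constraint, and the cap can then be optimised separately at each output sequence.

Throughout this section, $W$ is symmetric, $V>0$, and the input letters are independent and uniform. The uniform law achieves capacity, and the law of $i(x,Y)$ under $W_x$ does not depend on $x$. We omit the subscript $P$.

**Lemma 6.1.** $\Lambda_n=\min\{|\zeta|:\mathbb E\,\mathrm{err}(X^n,\zeta)\le\epsilon\}$.

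*Proof.* The channel $W^{\otimes n}$ is symmetric. By column symmetry, all outputs in one block contribute the same convex function of $\zeta(y^n)$ to the average error. Averaging $\zeta$ over each block therefore preserves its mass and does not increase the average error. By row symmetry, the averaged measure has the same error for every input. ∎

Let $\Gamma'$ be the closed subgroup of $\mathbb R$ generated by all differences of values of $i(X,Y)$. Let $\Gamma\subset\Gamma'$ be the closed subgroup generated by the column differences. Fix one value $\iota$ of $i(X,Y)$. Put $q_n=\gamma_n+\beta$ and $\bar S=S-\beta$, so that $\bar S\in n\iota-q_n+\Gamma'$. For $d>0$, define the periodic function
$$\Xi_d(s)=(1-\vartheta)e^{-\vartheta d}+\vartheta e^{(1-\vartheta)d},\qquad\vartheta=s/d-\lfloor s/d\rfloor.$$

Uniformly for bounded $u$, we have
$$\mathbb P(\bar S>u)=\epsilon-\sigma_nu+o(\sigma_n).\tag{15}$$
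If $\Gamma'=\mathbb R$, this is Lemma A.2(a). If $\Gamma'$ is discrete, it holds at the midpoints $u$ of the lattice $n\iota-q_n+\Gamma'$, by the lattice Edgeworth expansion [6, §XVI.4, Theorem 2].

Suppose first that $W$ is nonsingular. Then either $\Gamma=d\mathbb Z$ with $d>0$, or $\Gamma=\mathbb R$, in which case we set $d=0$. Expressions in $d$ are extended to $d=0$ by continuity. Define
$$\kappa=\frac d2\coth\frac d2,\qquad\rho=\frac{\|g\|^2}V<1,\qquad r(s)=\frac{\phi\big((z-s)/\sqrt{1-\rho}\big)}{\sqrt{1-\rho}\,\phi(z)}.$$
Let $G\sim\mathcal N(0,\rho)$. Independently, let $\Omega_n$ be a coset of $\Gamma$ in $n\iota-q_n+\Gamma'$, chosen according to Haar measure on the compact group $\Gamma'/\Gamma$.

**Theorem 6.2.** If $W$ is symmetric and nonsingular, then
$$\log M_\epsilon^*(W^{\otimes n})=nC+z\sqrt{nV}+\beta+\log F_n+o(1),$$
where
$$F_n=\max_{\lambda>0}\ \mathbb E\min_{u\in\Omega_n}\big\{e^u-\lambda r(G)(u+\kappa)\big\}\tag{16}$$
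is bounded away from $0$ and $\infty$. If $\Gamma'=\mathbb R$, then
$$\log F_n=\frac12\log(1-\rho)-\frac\rho2(z^2-1)-\kappa+\log\frac{\sinh(d/2)}{d/2}.\tag{17}$$
If $\rho=0$ and $\Gamma'=\Gamma=d\mathbb Z$, as for the binary symmetric channel, then $F_n=e^{-\kappa}\,\Xi_d(q_n-n\iota-\kappa)$.

*Proof.* Write $\zeta(y^n)=e^{q_n+u(y^n)}Q^n(y^n)$. Lemma 6.1 and linear programming duality give $e^{-q_n}\Lambda_n=\max_{\lambda\ge0}\Psi_n(\lambda)$, where $\Psi_n$ is the concave function
$$\Psi_n(\lambda)=\mathbb E\inf_u\Big\{e^u+\frac\lambda{\sigma_n}\Big(\mathbb E\big[(1-e^{u-\bar S})_+\mid Y^n\big]-\epsilon\Big)\Big\}.$$
Given $Y^n$, the variable $\bar S$ lies in a single coset $\Omega(Y^n)$ of $\Gamma$. The expression in braces is affine in $e^u$ between consecutive points of this coset. We may therefore restrict $u$ to the coset.

Let $\chi(s)=\min\{1,(s/d+1/2)_+\}$ if $d>0$, and $\chi(s)=\mathbb I\{s>0\}$ if $d=0$. We claim that $\mathbb E\chi(\bar S)=\epsilon+o(\sigma_n)$. For $d=0$ this is (15). For $d>0$, we have $\mathbb E\chi(\bar S)=d^{-1}\int_{-d/2}^{d/2}\mathbb P(\bar S>s)\,ds$, and we integrate (15). If $\Gamma'$ is discrete, we first round $s$ to the nearest midpoint. The rounding error integrates to zero because $d\in\Gamma'$. It follows that
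$$\Psi_n(\lambda)=\mathbb E\inf_{u\in\Omega(Y^n)}\{e^u-\lambda\alpha_n(u)\}+o(1),\qquad\alpha_n(u)=\sigma_n^{-1}\mathbb E\big[\chi(\bar S)-(1-e^{u-\bar S})_+\mid Y^n\big].$$

Outputs whose type is farther than $n^{-1/4}$ from $Q$ contribute $o(1)$, by Hoeffding's inequality and $|\alpha_n|\le1/\sigma_n$. Given any other output, $\bar S$ is a sum of independent terms. Its variance is $(1+o(1))nV(1-\rho)$ and its mean is $\sqrt{nV}(G_n-z)+O(1)$, where $G_n=\sum_jg(Y_j)/\sqrt{nV}$.

For $d>0$, direct summation gives
$$d\sum_{s\in u+d\mathbb Z}\big[\chi(s)-(1-e^{u-s})_+\big]=u+\frac d2+\frac d{e^d-1}=u+\kappa.$$
For $d=0$, the corresponding integral is $u+1$. Apply Lemmas A.1 and A.2(b) conditionally on $Y^n$; the required bound on characteristic functions follows from the definition of $\Gamma$. We obtain $|\alpha_n(u)|\le A(1+|u|)$ for all $u$, and
$$\alpha_n(u)=r(G_n)(u+\kappa)+o(1)\tag{18}$$
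uniformly over these outputs and over bounded $u\in\Omega(Y^n)$.

The linear bound excludes large positive $u$ from the infimum. Since $\alpha_n$ is nondecreasing, imposing $u\ge-L$ changes the infimum by at most $e^{-L+d}$. The same statements hold for $r(G_n)(u+\kappa)$, because $r$ is positive and bounded. We may therefore substitute (18) inside the infimum at a cost of $o(1)$.

Next, $\Omega(Y^n)=n\iota-q_n+\sum_j\omega(Y_j)$, where $\omega(y)=i(x,y)-\iota+\Gamma$ for any $x$ with $W(y|x)>0$. The values of $\omega$ include zero and generate a dense subgroup of $\Gamma'/\Gamma$. Every nontrivial character of $\omega(Y)$ thus has expectation of modulus less than one. This modulus stays bounded away from one, for large $n$, after inserting the factor $e^{\mathrm isg(Y)/\sqrt{nV}}$ with $s$ fixed. Hence $(G_n,\sum_j\omega(Y_j))$ converges in law to $G$ and an independent Haar element.

Take any subsequence on which the coset $n\iota-q_n+\Gamma$ converges. Along it, $\Psi_n$ and the concave function maximised in (16) converge pointwise to the same function $\Psi$. This limit tends to zero as $\lambda\downarrow0$. It is positive for small $\lambda$, since the inner minimum is at least $\lambda r(1-\kappa-\log(\lambda r))$. It is at most $e^d-\lambda\kappa$, as we see by choosing $u\in[0,d]$ and using $\mathbb Er(G)=1$.

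So $\Psi$ has a positive maximum in the interior of $(0,\infty)$, and concavity gives convergence of the maxima. These bounds are uniform over cosets. We conclude that $\Lambda_n\sim e^{q_n}F_n$, and Theorem 3.2 gives the expansion.

It remains to evaluate (16) in the two special cases. For $d>0$, the minimiser is the first point of $\Omega_n$ at or above $\log(\lambda rd/(e^d-1))$. If $\Gamma'=\mathbb R$, its overshoot is uniform on $[0,d]$. For $d=0$, the minimiser is $\log(\lambda r)$. In both cases the expectation in (16) equals
$$\lambda\Big(1-\log\lambda-\mathbb E[r\log r]-\kappa+\log\frac{\sinh(d/2)}{d/2}\Big).$$
The function $r$ is the density of $\mathcal N(\rho z,\rho(1-\rho))$ with respect to the law of $G$. Hence $\mathbb E[r\log r]=\frac12(\rho z^2-\rho-\log(1-\rho))$, and maximising over $\lambda$ gives (17).

In the last case, $r(G)=1$ and $\Omega_n$ is deterministic. Then (16) is the value at $-\kappa$ of the linear interpolation of $e^u$ on $\Omega_n$, which is the stated expression. ∎

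**Theorem 6.3.** If $W$ is symmetric and singular with $V>0$, then
$$\log M_\epsilon^*(W^{\otimes n})=nC+z\sqrt{nV}-\frac12\log(2\pi nV)-\frac{z^2}2+\beta+\log F_n'+o(1).$$
Here $F_n'=1$ if $\Gamma'=\mathbb R$. If $\Gamma'=d\mathbb Z$, as for the binary erasure channel with $d=\log2$, then
$$F_n'=\frac{d/2}{\sinh(d/2)}\ \Xi_d(q_n-n\iota-d/2).$$

*Proof.* If $\Gamma'=\mathbb R$, then (R) holds, because every row has the same information density law. Also $V_x=V$ for all $x$, so $m=0$. Theorem 5.1 gives the result.

Suppose that $\Gamma'=d\mathbb Z$. By Lemma 6.1,
$$e^{-q_n}\Lambda_n=\min\big\{\mathbb E[e^{\bar S}\tau]:0\le\tau(Y^n)\le1,\ \mathbb E\tau\ge1-\epsilon\big\}.$$
The optimum retains outputs in increasing order of $\bar S$. It therefore interpolates linearly between the tests $\mathbb I\{\bar S\le u\}$ at consecutive lattice midpoints $u$.

By (15), such a test has expectation $1-\epsilon+\sigma_n(u+o(1))$, and each atom in a bounded range has probability $\sigma_n(d+o(1))$. Summing the geometric series, with Lemma A.1 controlling its tail, gives
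$$\mathbb E[e^{\bar S};\,\bar S\le u]=\sigma_n\Big(\frac{d/2}{\sinh(d/2)}\,e^u+o(1)\Big).$$
Interpolating at $u=o(1)$ gives $\Lambda_n\sim\sigma_ne^{q_n}F_n'$. Theorem 3.2 completes the proof. ∎

## 7 Conclusions

We have determined the minimal simulation codebook size up to a factor $1+o(1)$ for all symmetric channels with positive dispersion, and for two nonlattice classes that together contain almost every channel. In all of these cases the expansion has no $\log\log n$ term.

We have not evaluated the constant-order term for asymmetric channels outside those classes, such as the Z-channel. When their dispersion is positive, Theorem 3.2 still reduces the question to the linear program $\Lambda_n$. Our asymptotic results do not cover zero dispersion.

## A Appendix: Additional lemmas

Lemmas A.1 and A.2 are standard limit theorems, written in the forms that we need.

**Lemma A.1.** Let $\Sigma$ be a sum of independent variables bounded in absolute value by $B$, and let $s^2=\mathrm{Var}\,\Sigma$. There is a constant $A=A(B,\epsilon)$ such that
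$$\mathbb P(\Sigma>\mathbb E\Sigma+zs+A)\le\epsilon.$$
If $s>0$, then for every $u$,
$$\mathbb P(u\le\Sigma\le u+1)\le A/s,\qquad\mathbb E[e^\Sigma;\,\Sigma\le u]\le Ae^u/s.$$

*Proof.* The Berry–Esseen error is at most $2B/s$. This gives the second bound, and summing over unit intervals gives the third. If $A>2B/\phi(z)$, it also gives the first bound for all $s$ above some $s_0$. For $s\le s_0$, enlarge $A$ and use Chebyshev's inequality. ∎

**Lemma A.2.** For each $n$, let $(\xi_{nj},\eta_{nj})$, $j\le n$, be independent, uniformly bounded vectors in $\mathbb R\times\mathcal H$. Put $\Sigma_n=\sum_j\xi_{nj}$, $T_n=n^{-1/2}\sum_j\eta_{nj}$ and $s_n^2=\mathrm{Var}\,\Sigma_n$. Suppose that $s_n^2/n\to V'>0$, that the third central moment of $\Sigma_n$ is $n\mu'+o(n)$, and that
$$\limsup_n\ \sup_{t\in E}\ \frac1n\sum_j\big|\mathbb Ee^{\mathrm it\xi_{nj}}\big|<1\quad\text{for every compact }E\subset(0,\infty).\tag{19}$$
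Let $\varphi_n$ be the density of $\mathcal N(\mathbb E\Sigma_n,s_n^2)$, let $J$ be a bounded interval, and put
$$q_n=\mathbb E\Sigma_n+zs_n+\frac{\mu'}{6V'}(z^2-1),\qquad\sigma_n=\frac{\phi(z)}{\sqrt{nV'}}.$$

(a) Uniformly for bounded $u$, $\mathbb P(\Sigma_n>q_n+u)=\epsilon-\sigma_nu+o(\sigma_n)$.

(b) Uniformly in $u$, $\mathbb P(\Sigma_n\in u+J)=|J|\varphi_n(u)+o(\sigma_n)$. Suppose instead that each $\xi_{nj}$ lies in a coset of $d\mathbb Z$, and that (19) holds for compact $E\subset(0,\pi/d]$. Then $\mathbb P(\Sigma_n=u)=d\varphi_n(u)+o(\sigma_n)$ uniformly on the coset containing $\Sigma_n$.

(c) Suppose also that the mean and covariance of $((\Sigma_n-\mathbb E\Sigma_n)/\sqrt n,T_n)$ converge. In the Gaussian limit, let $N$ be the law of the second component given that the first equals $z\sqrt{V'}$. If $q_n'=q_n+O(1)$, then $\sigma_n^{-1}\mathbb P((\Sigma_n-q_n',T_n)\in\cdot)$ converges weakly on $J\times\mathcal H$ to $\mathrm{Leb}\times N$.

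*Proof.* Let $\lambda_n$ be the third moment of $(\Sigma_n-\mathbb E\Sigma_n)/s_n$. For $|t|\le c\sqrt n$, Taylor expansion shows that the characteristic function of this variable is
$$e^{-t^2/2}\big(1+\lambda_n(\mathrm it)^3/6\big)+O\big(n^{-1}(t^4+t^6)e^{-t^2/4}\big).$$
For fixed $L$, it is exponentially small on $c\sqrt n\le|t|\le L\sqrt n$, by (19) and the arithmetic–geometric mean inequality. Apply Esseen's smoothing inequality [6, §XVI.3] with cutoff $L\sqrt n$, and let $L\to\infty$. Uniformly in $x$, this gives
$$\mathbb P(\Sigma_n\le\mathbb E\Sigma_n+xs_n)=\Phi(x)+\frac{\lambda_n}6(1-x^2)\phi(x)+o(n^{-1/2}).$$
Part (a) and the first claim of (b) follow. The lattice claim follows from the same estimates by Fourier inversion on $[-\pi/d,\pi/d]$.

For (c), choose a strictly positive integrable function $p(u)=\int\hat p(t)e^{\mathrm itu}dt$, where $\hat p$ is continuous and compactly supported. A sum of two Fejér kernels with incommensurable scales will do. The finite measure $\sqrt n\,p(u)\,\mathbb P(\Sigma_n-q'_n\in du,\ T_n\in dv)$ has Fourier transform
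$$\sqrt n\int\hat p(t-s)\,\mathbb Ee^{\mathrm it(\Sigma_n-q_n')+\mathrm i\langle\xi,T_n\rangle}\,dt$$
at the point $(s,\xi)$.

Fix $(s,\xi)$. The factor involving $\xi$ changes each individual characteristic function by $O(n^{-1/2})$. The range $|t|\ge c$ is therefore negligible, by (19). For small $|t|$, the expectation has modulus at most
$$\exp\big(-\tfrac14\mathrm{Var}(t\Sigma_n+\langle\xi,T_n\rangle)\big)\le Ae^{-cnt^2}.$$
Substitute $t=t'/\sqrt n$, and use the central limit theorem and dominated convergence. The transform converges to that of $(\phi(z)/\sqrt{V'})\,p(u)\,du\times N$. Lévy's continuity theorem and division by $p$ on $J$ prove (c). ∎

We also use Stone's local limit theorem [15] in the following form. Let $(Z_j,\xi_j)$ be i.i.d. bounded vectors in $\mathbb Z^k\times\mathbb R$, and suppose that the differences of their possible values generate a dense subgroup. Let $\varphi_n$ be the Gaussian density on $\mathbb R^{k+1}$ with the mean and covariance of the sum of $n$ of them. Then, for each bounded interval $J$, uniformly in $l\in\mathbb Z^k$ and $u\in\mathbb R$,
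$$\mathbb P\Big(\sum_{j\le n}Z_j=l,\ \sum_{j\le n}\xi_j\in u+J\Big)=|J|\,\varphi_n(l,u)+o(n^{-(k+1)/2}).\tag{20}$$

**Lemma A.3.** If $|\mathcal X|,|\mathcal Y|\ge2$, then Lebesgue-almost every channel is regular and satisfies (R) and (C) for every $\epsilon$.

*Proof.* We may assume that all entries are positive and all rows are distinct. For a nonempty set $\mathcal A\subset\mathcal X$, let $C_{\mathcal A}$ and $Q_{\mathcal A}$ be the capacity and optimal output law of the channel restricted to $\mathcal A$. Level sets of a strictly convex function are null. By Fubini's theorem, almost every channel therefore satisfies $D(W_x\|Q_{\mathcal A})\ne C_{\mathcal A}$ for all $\mathcal A$ and all $x\notin\mathcal A$.

Let $\mathcal A$ be the support of an extreme point of $\Pi$. Its rows are linearly independent, and $(C_{\mathcal A},Q_{\mathcal A})=(C,Q)$. Hence $\mathcal X^*=\mathcal A$, and $W$ is regular. Since $C>0$, the set $\mathcal A$ contains two letters $x\ne x'$.

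Two linearly independent real-analytic functions on a connected open set have irrational ratio almost everywhere. We apply this fact to each of the finitely many pairs $x,x'$. For (C), use the functions $\log(W(y|x)/W(y|x'))$ at two outputs $y$. For (R) with $|\mathcal Y|\ge3$, use
$$\log\frac{W(y|x)W(y'|x')}{W(y'|x)W(y|x')},$$
with $y$ fixed and two other choices of $y'$. These numbers lie in the group generated by the row differences.

Finally, suppose that $|\mathcal Y|=2$. Then $\mathcal A$ consists of two Bernoulli rows with parameters $s<t$. Their row differences are $\log\frac s{1-s}-q$ and $\log\frac t{1-t}-q$, where $q=(H(s)-H(t))/(t-s)$ and $H$ is the binary entropy. As $s\downarrow0$, the first is unbounded, while the second has a finite nonzero limit. They are therefore linearly independent, and (R) holds almost everywhere. ∎
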